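\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Haar null hyperplanes]{Haar null hyperplanes and the continuity of quasiaffine functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Must a linear form on a separable Banach space be continuous if its kernel is contained in a Haar null set? We prove that, in infinite dimension, ZFC does not decide this question. Suppose that Lebesgue measure can be extended so as to measure any given countable family of sets, an axiom whose consistency requires no large cardinal. Then, for every dense subspace $H$ of at most countable codimension of an $F$-space, some Gaussian measure gives outer measure $1$ to all the translates of $H$. Under the same axiom and in a separable $F$-space, a discontinuous linear form maps every Borel set which is not Haar null onto $\R$, and a quasiaffine function is continuous at the points of a residual set if and only if each of its level sets is Haar null or has nonempty interior. Under the Continuum Hypothesis, all of this fails in every infinite dimensional separable Banach space. For convex functions, the level set criterion fails in ZFC: each such space carries a nowhere continuous norm whose spheres are Gauss null.
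\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $X$ be a real topological vector space (tvs). A function $f:X\rightarrow\R$ is quasiconvex when the sets
\begin{equation}\label{levels}
F_{\alpha}:=\{f<\alpha\},\qquad F_{\alpha}':=\{f\leq\alpha\}
\end{equation}
are convex for all $\alpha\in\R$, and \emph{quasiaffine} when both $f$ and $-f$ are quasiconvex. Rabier \cite{Ra12} characterized the quasiconvex functions on a Baire tvs which are continuous at the points of a residual set. He deduced that the level sets $f^{-1}(\alpha)$ of such a function, except perhaps one, are nowhere dense or have nonempty interior. His arguments rest on the analogy between category and measure. In the sequel \cite{Ra13}, where Crouzeix's differentiability theorem is carried over to Banach spaces, the role of the sets of measure zero is played by Christensen's Haar null sets.

This paper is about the reverse implication: Does continuity follow from the smallness, in the sense of measure, of the level sets? No measurability is assumed, and a set is called Haar null as soon as it is contained in a universally measurable Haar null set. The difficulty is already present for linear forms, where the question reads:
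\begin{equation}\label{question}
\text{\emph{Is every Haar null hyperplane closed?}}
\end{equation}

The category counterpart of (\ref{question}) is the problem of Wilansky and Klee (see \cite{Sa74}). Assuming Martin's axiom, Arias de Reyna \cite{Ar80} found dense hyperplanes of first category, and these supply the basic counterexample of \cite[Section 4]{Ra12}. On the side of measure, universally measurable linear forms on separable Banach spaces are continuous (see \cite{Ch74}). On the other hand, Talagrand \cite{Ta80} showed that, under the Continuum Hypothesis (CH), a dense hyperplane may be universally measurable. It is then Haar null, because it meets each transversal line only once. Since \emph{every} hyperplane meets each transversal line only once, it is tempting to believe that some dense hyperplane can be enclosed in a Haar null set without any extra axiom. We show that this is not so. To our knowledge, no consistent positive answer to (\ref{question}) was available.

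The positive results depend upon the following extension axiom.
\begin{itemize}
\item[(E)] \emph{Given countably many subsets of $[0,1]$, Lebesgue measure has a countably additive extension for which all of them are measurable.}
\end{itemize}
Of course, (E) holds if Lebesgue measure extends to all the subsets of $[0,1]$. Carlson \cite{Ca84} proved that if ZFC is consistent, so is ZFC together with (E).

Assume (E) and let $H$ be a dense subspace of at most countable codimension of an $F$-space. Our main result (Theorem \ref{main}) is that there is a Gaussian measure for which \emph{every translate of $H$ has outer measure $1$}. Local convexity is not needed, and Theorem \ref{gauss} gives a simple condition under which a prescribed Gaussian measure will do. In a separable space it follows that $H$, far from being Haar null, meets every universally measurable set which is not Haar null. Thus, a linear form is continuous as soon as it omits \emph{one} value on such a set (Corollary \ref{haar}).

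Here is the plan of the proof. Write $H$ as the graph of a discontinuous linear map $L$. The only use of (E) is to turn $(y,Ly)$ into a random vector when $y$ is Gaussian (Section \ref{prelim}). Almost nothing is known about the law of this vector, but linear combinations of independent copies remain in the graph. In Section \ref{slabs} we find one such combination whose Fourier transform has polynomial decay in the vertical frequency, uniformly in the infinitely many horizontal ones. In Section \ref{outer} we add to it a point of the graph lying over a much wider Gaussian vector. The sum still belongs to the graph, and its law is absolutely continuous.

Two ideas are borrowed from the projection theory of fractal sets. The removal of heavy slabs by induction on rapidly decreasing scales is modeled on Orponen's treatment of heavy tubes in the plane \cite{Or19}. The passage from an averaged $L^{2}$ Fourier estimate to absolute continuity is that of Kaufman \cite{Ka68}.

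Section \ref{null} goes in the opposite direction, in any infinite dimensional separable Banach space. Under CH, a dense hyperplane may lie in a \emph{Borel} set which is null for every nondegenerate Gaussian measure (Theorem \ref{CH}), so that (\ref{question}) is undecidable. With no extra axiom, there is a nowhere continuous norm all of whose spheres are that small (Theorem \ref{norm}). Hence, small level sets do not ensure any continuity of a general quasiconvex function. For quasiaffine functions they do, provided that (E) holds, and the level set alternative becomes a necessary and sufficient condition (Theorem \ref{affine}). Section \ref{complements} contains two further consequences of the main theorem.

\section{Gaussian series and extensions of Lebesgue measure}\label{prelim}

All vector spaces are real. An $F$-space is a tvs whose topology is given by a complete $F$-norm $\|\cdot\|$; as usual, $\|ax\|\leq\|x\|$ if $|a|\leq1$.

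A subset of a separable $F$-space $X$ is \emph{Haar null} if it is contained in a universally measurable set $B$ for which there is a Borel probability measure $\mu$ with $\mu(B+x)=0$ for all $x\in X$. These sets form a translation invariant $\sigma$-ideal which contains the closed hyperplanes and no nonempty open set \cite{Ch72}. A subset of a separable Banach space is \emph{Gauss null} if it is contained in a Borel set which is null for every nondegenerate Gaussian measure, centered or not. Gauss null sets are Haar null. We write $\mu^{*}(A)$ for the infimum of $\mu(B)$ over the Borel sets $B\supset A$, and $\lambda_{d}$ for Lebesgue measure on $\R^{d}$.

Let $\gamma$ be the standard Gaussian product measure on $\R^{\N}$. The facts recalled next can be found in \cite[Chapter 2]{Bo98}. For $h\in\ell^{2}$ and $x\in\R^{\N}$, set
\[
D(h,x):=\exp\Big(\sum_{n}h_{n}x_{n}-\tfrac12\|h\|^{2}\Big)
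\]
if the series converges and $D(h,x):=1$ otherwise. This is a positive Borel function of $(h,x)$ and the Cameron--Martin formula
\begin{equation}\label{CM}
\int F(z+h)\,d\gamma(z)=\int F(x)D(h,x)\,d\gamma(x)
\end{equation}
holds for Borel $F\geq0$. In particular, the translations by elements of $\ell^{2}$ preserve the $\gamma$-null sets. The map $h\mapsto D(h,\cdot)$ is continuous from $\ell^{2}$ to $L^{2}(\gamma)$ and its range spans a dense subspace. The operators
\begin{equation}\label{U}
(U_{h}F)(x):=D(h,x)^{1/2}F(x-h)
\end{equation}
form a strongly continuous unitary representation of the additive group $\ell^{2}$ on complex $L^{2}(\gamma)$.

Given a sequence $(x_{n})$ in an $F$-space $X$, the set $V$ of those $z\in\R^{\N}$ for which
\begin{equation}\label{T}
Tz:=\sum_{n}z_{n}x_{n}
\end{equation}
converges is a Borel subspace, and $T:V\rightarrow X$ is linear and Borel. If $\gamma(V)=1$, the image of $\gamma$ under $T$ is called the \emph{Gaussian measure defined by $(x_{n})$}. In that case $\ell^{2}\subset V$, since $V\cap(V+h)\neq\emptyset$ for $h\in\ell^{2}$.

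\begin{lemma}\label{random}
Assume \emph{(E)}. Let $\mu$ be a Borel probability measure on a Borel subset $Y$ of a Polish space and let $f_{1},f_{2},\dots$ be arbitrary real-valued functions on $Y$. There is a $Y$-valued random variable $x$ with law $\mu$, on some probability space, such that every $f_{i}(x)$ is measurable.
\end{lemma}

\begin{proof}
Take a Borel map $x:[0,1]\rightarrow Y$ carrying Lebesgue measure to $\mu$ and apply (E) to the sets $\{f_{i}\circ x<q\}$ with $q\in\mathbb{Q}$.
\end{proof}

Independent copies of random variables will always be realized on product spaces. Therefore, a random vector with all its values in some set, measurable or not, retains that property when it is copied or conditioned on an event of positive probability.

\section{Slabs and random linear combinations}\label{slabs}

No extra axiom is used in this section. Fix $d\geq1$ and a Borel probability measure $\rho$ on $\ell^{2}\times\R^{d}$, whose points are denoted by $p=(y,t)$. For $\zeta=(\xi,\theta)\in\Sigma:=\ell^{2}\times\mathbb{S}^{d-1}$ and $\delta>0$, set
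\[
\zeta(p):=\langle\xi,y\rangle+\theta\cdot t,\qquad S(\zeta,\delta):=\{p:|\zeta(p)|\leq\delta\}.
\]
Throughout the section, we make two assumptions.
\begin{itemize}
\item[(A)] There are constants $R,C>0$ and a centered Gaussian measure $\nu$ on $\ell^{2}$ such that $|t|\leq R$ $\rho$-a.e. and the marginal of $\rho$ on $\ell^{2}$ is at most $C\nu$.
\item[(B)] There is $c\in(0,1)$ such that $\rho(S(\zeta,c))\leq1-c$ for every $\zeta\in\Sigma$.
\end{itemize}
If $\sigma(\xi)^{2}:=\int\langle\xi,y\rangle^{2}d\nu(y)$, then (A) yields, for $r>0$,
\begin{equation}\label{tails}
\rho\{|\langle\xi,y\rangle|\leq r\}\leq\frac{Cr}{\sigma(\xi)},\qquad
\rho\{|\langle\xi,y\rangle|>r\}\leq2C\exp\Big(-\frac{r^{2}}{2\sigma(\xi)^{2}}\Big),
\end{equation}
with the obvious meaning if $\sigma(\xi)=0$.

Assumption (B) does not force $\rho(S(\zeta,\delta))$ to tend to $0$ with $\delta$. Nevertheless, it implies a power bound on a suitable part of a power of $\rho$. Call $\zeta$ \emph{$\delta$-heavy} if $\rho(S(\zeta,\delta))\geq\delta^{1/5}$. The first lemma says that, up to small errors, there are only polynomially many heavy slabs, although $\Sigma$ is infinite dimensional.

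\begin{lemma}\label{net}
For every $\delta>0$ small enough, there is a set $\Lambda(\delta)\subset\Sigma$ with at most $\delta^{-d}$ elements and the following property: If $\zeta$ is $\delta$-heavy, there is $\zeta'\in\Lambda(\delta)$ such that
\begin{equation}\label{approx}
\rho\big(S(\zeta,\delta)\setminus S(\zeta',\delta^{1/4})\big)\leq\delta^{5d}.
\end{equation}
\end{lemma}

\begin{proof}
Split $\mathbb{S}^{d-1}$ into $O(\delta^{1-d})$ cells of diameter at most $\delta$. Consider a family of $\delta$-heavy elements $\zeta_{a}=(\xi_{a},\theta_{a})$, with all the $\theta_{a}$ in one cell, such that $\sigma(\xi_{a}-\xi_{b})>\delta^{1/2}$ if $a\neq b$. Almost everywhere on $S(\zeta_{a},\delta)\cap S(\zeta_{b},\delta)$ we have $|\langle\xi_{a}-\xi_{b},y\rangle|\leq(2+R)\delta$. By (\ref{tails}), this intersection has measure at most $C(2+R)\delta^{1/2}$. If the family had $M:=\lceil2\delta^{-1/5}\rceil$ members, the union of their slabs would have measure at least
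\[
M\delta^{1/5}-M^{2}C(2+R)\delta^{1/2}\geq2-O(\delta^{1/10}),
\]
which is impossible for small $\delta$. So, the family has fewer than $M$ members. Choose a maximal family for each cell and let $\Lambda(\delta)$ be their union. It has $O(\delta^{4/5-d})$ elements, hence at most $\delta^{-d}$ if $\delta$ is small.

Let $\zeta=(\xi,\theta)$ be $\delta$-heavy. By maximality, there is $\zeta'=(\xi',\theta')\in\Lambda(\delta)$ with $|\theta-\theta'|\leq\delta$ and $\sigma(\xi-\xi')\leq\delta^{1/2}$. Almost everywhere on the set in (\ref{approx}),
\[
|\langle\xi-\xi',y\rangle|>\delta^{1/4}-(1+R)\delta\geq\tfrac12\delta^{1/4}.
\]
By (\ref{tails}), this set has measure at most $2C\exp(-\delta^{-1/2}/8)\leq\delta^{5d}$. All the smallness requirements on $\delta$ depend only on $R$, $C$ and $d$.
\end{proof}

\begin{lemma}\label{thin}
There are $k\in\N$, a Borel set $\Omega\subset(\ell^{2}\times\R^{d})^{k}$ with $\rho^{k}(\Omega)>0$ and a constant $C_{1}$ such that
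\begin{equation}\label{power}
\rho^{k}\big(\Omega\cap S(\zeta,\delta)^{k}\big)\leq C_{1}\delta^{d}\qquad\text{for all }\zeta\in\Sigma\text{ and }\delta>0.
\end{equation}
\end{lemma}

\begin{proof}
Set $\delta_{j+1}:=\delta_{j}^{4}$ for $j\geq0$. Here, $\delta_{0}\in(0,c]$ is so small that Lemma \ref{net} applies to all $\delta\leq\delta_{0}$, that $\sum_{j\geq1}\delta_{j}\leq c/2$ and that $\delta_{1}^{1/5}\leq1-c$. For $j\geq1$, write $\Lambda_{j}:=\Lambda(\delta_{j})$. Note that $\Lambda_{j+1}$ has at most $\delta_{j}^{-4d}$ elements.

For every $j\geq1$ and every $\delta_{j}$-heavy $\zeta\in\Lambda_{j+1}$, select $\zeta'\in\Lambda_{j}$ as in Lemma \ref{net}. Let $G$ be the complement of the union of all the corresponding sets $S(\zeta,\delta_{j})\setminus S(\zeta',\delta_{j-1})$. Then,
\[
\rho(G)\geq1-\sum_{j\geq1}\delta_{j}^{-4d}\delta_{j}^{5d}\geq1-\frac c2.
\]
None of this depends on $k$. For $k\geq25d$, define
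\[
B_{j}:=\bigcup_{\zeta\in\Lambda_{j}}S(\zeta,\delta_{j-1})^{k},\qquad\Omega:=G^{k}\setminus\bigcup_{j\geq1}B_{j}.
\]

\textit{Step 1:} $\rho^{k}(\Omega)>0$ if $k$ is large.

By (B), $\rho^{k}(B_{1})\leq\delta_{1}^{-d}(1-c)^{k}$. Next, a point of $G^{k}\cap B_{j+1}$ lies in $S(\zeta,\delta_{j})^{k}$ for some $\zeta\in\Lambda_{j+1}$. If $\zeta$ is $\delta_{j}$-heavy, the definition of $G$ shows that the point is also in $B_{j}$. Hence, only the other $\zeta$ contribute to $(G^{k}\cap B_{j+1})\setminus B_{j}$, and this set has measure at most
\[
\delta_{j}^{-4d}\delta_{j}^{k/5}=\delta_{j}^{d}\,\delta_{j}^{(k-25d)/5}\leq\delta_{j}(1-c)^{k-25d}.
\]
By summation over $j\geq1$,
\[
\rho^{k}(\Omega)\geq(1-c/2)^{k}-\delta_{1}^{-d}(1-c)^{k}-(1-c)^{k-25d},
\]
which is positive for large $k$. We fix such a $k$.

\textit{Step 2:} Proof of (\ref{power}).

Let $\zeta\in\Sigma$ and $j\geq1$. If $\zeta$ is not $\delta_{j}$-heavy, $S(\zeta,\delta_{j})^{k}$ has measure at most $\delta_{j}^{k/5}\leq\delta_{j}^{5d}$. If it is, take $\zeta'\in\Lambda_{j}$ as in Lemma \ref{net}. Since $\Omega\cap B_{j}=\emptyset$, each point of $\Omega\cap S(\zeta,\delta_{j})^{k}$ has a coordinate in $S(\zeta,\delta_{j})\setminus S(\zeta',\delta_{j-1})$. In both cases,
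\[
\rho^{k}\big(\Omega\cap S(\zeta,\delta_{j})^{k}\big)\leq k\delta_{j}^{5d}\leq k\delta_{j+1}^{d}.
\]
This gives (\ref{power}) with $C_{1}=k$ when $\delta_{j+1}<\delta\leq\delta_{j}$. The range $\delta>\delta_{1}$ is covered by increasing $C_{1}$.
\end{proof}

\begin{theorem}\label{decay}
Let $k$ and $\Omega$ be as in Lemma \ref{thin}. Let $(p_{1},\dots,p_{k})$ have the law $\rho^{k}$ conditioned on $\Omega$, let $(g_{1},\dots,g_{k})$ be an independent standard Gaussian vector and set $(Y,Q):=\sum_{j}g_{j}p_{j}\in\ell^{2}\times\R^{d}$. There is a constant $C_{2}$ such that
\begin{equation}\label{fourier}
\sup_{\xi\in\ell^{2}}\big|\E\,e^{\ii(\langle\xi,Y\rangle+\tau\cdot Q)}\big|\leq C_{2}(1+|\tau|)^{-d}\qquad\text{for all }\tau\in\R^{d}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to consider $|\tau|\geq1$. Set $\zeta:=(\xi,\tau)/|\tau|\in\Sigma$ and $M:=\max_{j}|\zeta(p_{j})|$. By (\ref{power}), $\PP(M\leq\delta)\leq C_{1}\delta^{d}/\rho^{k}(\Omega)$. After integration in the $g_{j}$, the expectation in (\ref{fourier}) equals
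\[
\E\exp\Big(-\frac{|\tau|^{2}}{2}\sum_{j}\zeta(p_{j})^{2}\Big)\leq\E\,e^{-|\tau|^{2}M^{2}/2}
=\int_{0}^{\infty}\PP\Big(M\leq\frac{r}{|\tau|}\Big)re^{-r^{2}/2}\,dr.
\]
The last integral is at most a constant times $|\tau|^{-d}$, uniformly in $\xi$.
\end{proof}

\section{Outer measure of dense subspaces}\label{outer}

We begin with a smoothing lemma, still in ZFC. The point is that the dependence of $s$ upon $z$ is arbitrary.

\begin{lemma}\label{smooth}
Let $(z,s)\in\R^{\N}\times\R^{d}$ and $(Y,Q)\in\ell^{2}\times\R^{d}$ be independent random vectors. If the law of $z$ is absolutely continuous with respect to $\gamma$ and (\ref{fourier}) holds, the law of $(z+Y,s+Q)$ is absolutely continuous with respect to $\gamma\otimes\lambda_{d}$.
\end{lemma}

\begin{proof}
Let the Borel probability kernel $\kappa(x,\cdot)$, $x\in\R^{\N}$, be a conditional law of $s$ given $z=x$. Set $F_{\tau}(x):=\int e^{\ii\tau\cdot r}\kappa(x,dr)$, so that $|F_{\tau}|\leq1$. Define Borel measures on $\R^{d}$ by
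\[
m_{x}(A):=\E\big[D(Y,x)^{1/2}\kappa(x-Y,A-Q)\big].
\]
Since $\int D(h,x)^{1/2}d\gamma(x)\leq1$ for every $h$, the measure $m_{x}$ is finite for $\gamma$-a.e. $x$. By (\ref{U}) and Fubini's theorem, its Fourier transform at $\tau$, viewed as a function of $x$, is the Bochner integral
\[
\Phi_{\tau}:=\E\big[e^{\ii\tau\cdot Q}U_{Y}F_{\tau}\big]\in L^{2}(\gamma).
\]

Let $P_{N}$ be the projection of $\ell^{2}$ onto the span $\R^{N}$ of the first $N$ unit vectors. By Bochner's theorem, there is a positive measure $\beta$ on $\R^{N}$, of mass $\|F_{\tau}\|^{2}\leq1$, such that $\langle U_{h}F_{\tau},F_{\tau}\rangle=\int e^{\ii\langle\xi,h\rangle}d\beta(\xi)$ for $h\in\R^{N}$. Expanding the square with the help of two independent copies of $(Y,Q)$, we get
\[
\big\|\E\big[e^{\ii\tau\cdot Q}U_{P_{N}Y}F_{\tau}\big]\big\|^{2}
=\int_{\R^{N}}\big|\E\,e^{\ii(\langle\xi,Y\rangle+\tau\cdot Q)}\big|^{2}d\beta(\xi)\leq C_{2}^{2}(1+|\tau|)^{-2d}.
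\]
By strong continuity and dominated convergence as $N\rightarrow\infty$, the same bound holds for $\|\Phi_{\tau}\|^{2}$. This bound is integrable over $\R^{d}$. Thus, for $\gamma$-a.e. $x$, the Fourier transform of $m_{x}$ is square integrable and so $m_{x}\ll\lambda_{d}$.

Now, let $B$ be a $\gamma\otimes\lambda_{d}$-null Borel set, with sections $B_{x}$. Then $m_{x}(B_{x})=0$ for $\gamma$-a.e. $x$. As $D>0$, it follows that, almost surely, $\kappa(x-Y,B_{x}-Q)=0$ for $\gamma$-a.e. $x$. Translation by $Y$ preserves the $\gamma$-null sets, whence, almost surely, $\kappa(x,B_{x+Y}-Q)=0$ for $\gamma$-a.e. $x$. Integration with respect to the law of $z$ gives $\PP((z+Y,s+Q)\in B)=0$.
\end{proof}

\begin{theorem}\label{gauss}
Assume \emph{(E)}. Let $\mu$ be the Gaussian measure defined by a sequence in an $F$-space $X$ and let $T$ be the map (\ref{T}). Let $H\subset X$ be a subspace of at most countable codimension such that
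\newline (i) $H+T(\ell^{2})=X$,
\newline (ii) $\ell^{2}\cap T^{-1}(H)$ is dense in $\ell^{2}$.
\newline Then, $\mu^{*}(H+x)=1$ for every $x\in X$.
\end{theorem}

\begin{proof}
Set $K:=T^{-1}(H)\subset V$. It suffices to show that $\gamma^{*}(K)=1$. Indeed, by (i), every translate of $H$ is $H+Te$ for some $e\in\ell^{2}$. If a Borel set $B$ contains it, then $T^{-1}(B)-e\supset K$, so that $\gamma(T^{-1}(B))=1$ by (\ref{CM}).

We may assume $K\neq V$. By (i), $K$ has an algebraic complement in $V$ with a finite or infinite basis $e_{1},e_{2},\dots$ contained in $\ell^{2}$. For $z\in V$, let $Lz=(L_{i}z)$ be the unique finitely supported sequence such that
\begin{equation}\label{graph}
z+\sum_{i}(L_{i}z)e_{i}\in K.
\end{equation}
The map $L$ is linear. We identify $\R^{d}$ with the sequences that vanish beyond the index $d$.

\textit{Step 1:} Two random points of the graph of $L$.

By (ii), for each $i$ and each $n\in\N$, there is $w_{i,n}\in\ell^{2}$ such that $\|w_{i,n}\|\leq2^{-i-n}$ and $w_{i,n}+ne_{i}\in K$. Thus, $Lw_{i,n}$ is $n$ times the $i$th unit vector. Let $\nu_{0}$ be the law in $\ell^{2}$ of $\sum_{i,n}g_{i,n}w_{i,n}$, where the $g_{i,n}$ are independent standard Gaussian variables. The variance of $\langle\xi,\cdot\rangle$ under $\nu_{0}$ is
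\begin{equation}\label{variance}
\sigma_{0}(\xi)^{2}=\sum_{i,n}\langle\xi,w_{i,n}\rangle^{2}.
\end{equation}
By Lemma \ref{random}, there are random vectors $z\in V$ and $u\in\ell^{2}$, on separate probability spaces and with laws $\gamma$ and $\nu_{0}$, such that all the $L_{i}z$ and $L_{i}u$ are measurable. Choose an index $d\geq1$ and $R_{0}>0$ such that the events $\{Lz\in\R^{d}\}$ and $\{Lu\in\R^{d},\,|Lu|\leq R_{0}\}$ have positive probability. Condition $z$ on the former and $u$ on the latter. From now on, both events are sure, the law of $z$ is absolutely continuous with respect to $\gamma$ and the law of $u$ is at most $C_{0}\nu_{0}$ for some constant $C_{0}$.

\textit{Step 2:} A random point of the graph that satisfies (A) and (B).

Fix an integer $n>n_{0}:=2C_{0}(R_{0}+1)$. Let $a_{1},\dots,a_{d}$ be standard Gaussian variables conditioned to lie in $[-1,1]$, independent of each other and of $u$. Set
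\[
y:=u+\frac1n\sum_{i=1}^{d}a_{i}w_{i,n},\qquad t:=Ly=Lu+(a_{1},\dots,a_{d}),
\]
and let $\rho$ be the law of $(y,t)$. Condition (A) holds, with $\nu$ the convolution of $\nu_{0}$ and of the law of $n^{-1}\sum_{i\leq d}g_{i,n}w_{i,n}$.

If (B) fails, there are $\zeta_{m}=(\xi_{m},\theta_{m})\in\Sigma$ such that $\zeta_{m}(y,t)\rightarrow0$ in probability. Write
\[
\zeta_{m}(y,t)=\zeta_{m}(u,Lu)+\sum_{i=1}^{d}b_{m,i}a_{i},\qquad b_{m,i}:=\theta_{m,i}+\frac1n\langle\xi_{m},w_{i,n}\rangle.
\]
Each $a_{i}$ has a bounded density and is independent of the other terms, so that $b_{m,i}\rightarrow0$. Hence, $\zeta_{m}(u,Lu)\rightarrow0$ in probability. Since $|Lu|\leq R_{0}$, it follows that, for large $m$,
\[
\frac12\leq\PP\big(|\langle\xi_{m},u\rangle|\leq R_{0}+1\big)\leq\frac{C_{0}(R_{0}+1)}{\sigma_{0}(\xi_{m})},
\]
that is, $\sigma_{0}(\xi_{m})\leq n_{0}$. By (\ref{variance}), $|b_{m}-\theta_{m}|\leq n_{0}/n<1$. This contradicts $|\theta_{m}|=1$ and $b_{m}\rightarrow0$. Thus, (B) holds.

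\textit{Step 3:} $\gamma^{*}(K)>0$.

Form the vector $(Y,Q)$ of Theorem \ref{decay} from $k$ independent copies of $(y,t)$ conditioned on $\Omega$, independently of $z$. By the linearity of $L$, we have $Q=LY$ at every point of the probability space. By Lemma \ref{smooth} with $s=Lz$, the law of $(z+Y,L(z+Y))$ is absolutely continuous with respect to $\gamma\otimes\lambda_{d}$.

Suppose that $K$ is contained in a $\gamma$-null Borel set $B$. By (\ref{CM}) and Fubini's theorem, the Borel set
\[
\Big\{(x,r)\in\R^{\N}\times\R^{d}:x+\sum_{i=1}^{d}r_{i}e_{i}\in B\Big\}
\]
is $\gamma\otimes\lambda_{d}$-null. By (\ref{graph}), it contains every value of $(z+Y,L(z+Y))$, which is a contradiction.

\textit{Step 4:} $\gamma^{*}(K)=1$.

Let $A\supset K$ be a Borel set with $\gamma(A)=\gamma^{*}(K)$ and let $h\in K\cap\ell^{2}$. Since $A\cap(A\pm h)\supset K$, both sets $A\setminus(A\pm h)$ are null. After a translation, this shows that $A$ and $A-h$ differ by a null set. By (\ref{CM}),
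\[
\int\big(\chi_{A}-\gamma(A)\big)D(h,\cdot)\,d\gamma=0.
\]
By (ii) and continuity, this remains true for all $h\in\ell^{2}$. The functions $D(h,\cdot)$ span a dense subspace of $L^{2}(\gamma)$, so that $\chi_{A}$ is a.e. constant. By Step 3, $\gamma(A)=1$.
\end{proof}

\begin{remark}
A centered Gaussian measure $\mu$ on a separable Banach space, such as Wiener measure, is defined by any orthonormal basis of its Cameron--Martin space \cite[Section 3.5]{Bo98}. Thus, under (E), if the restriction of a linear form $\varphi$ to that space is discontinuous for its Hilbert norm, Theorem \ref{gauss} applies to $\ker\varphi$. In other words, $\varphi(B)=\R$ for every Borel set $B$ with $\mu(B)>0$.
\end{remark}

For a dense subspace, conditions (i) and (ii) can always be met by a suitable choice of the measure.

\begin{theorem}\label{main}
Assume \emph{(E)}. If $H$ is a dense subspace of at most countable codimension of an $F$-space $X$, there is a Gaussian measure $\mu$ on $X$ such that $\mu^{*}(H+x)=1$ for every $x\in X$.
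\end{theorem}

\begin{proof}
Let $(v_{i})$ be a basis of an algebraic complement of $H$. Attach distinct indices $j(i,n)\in\N$ to the pairs $(i,n)$ with $n\geq0$. We choose $(x_{j})$ with $\|jx_{j}\|\leq2^{-j}$ for all $j$, as follows. The vector $x_{j(i,0)}$ is a nonzero multiple of $v_{i}$. For $n\geq1$, the vector $x_{j(i,n)}$ is in the dense set $H-nv_{i}$. The remaining $x_{j}$ are $0$. For $\gamma$-a.e. $z$, we have $|z_{j}|\leq j$ for all large $j$, so that $(x_{j})$ defines a Gaussian measure.

Let $\varepsilon_{j}$ denote the unit vectors of $\ell^{2}$ and let $e_{i}$ be the multiple of $\varepsilon_{j(i,0)}$ such that $Te_{i}=v_{i}$. Condition (i) of Theorem \ref{gauss} is clear. The space $\ell^{2}$ is spanned by $K_{0}:=\ell^{2}\cap T^{-1}(H)$ together with the $e_{i}$. Each $e_{i}$ is the limit of the points $e_{i}+n^{-1}\varepsilon_{j(i,n)}\in K_{0}$, so that (ii) holds as well.
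\end{proof}

\begin{corollary}\label{haar}
Assume \emph{(E)} and let $X$ be a separable $F$-space.
\newline (i) A dense subspace of at most countable codimension meets every universally measurable set which is not Haar null.
\newline (ii) A subspace of at most countable codimension is Haar null if and only if it is not dense. In particular, every Haar null hyperplane is closed.
\newline (iii) If $\varphi$ is a discontinuous linear form on $X$, then $\varphi(A)=\R$ for every universally measurable set $A$ which is not Haar null.
\end{corollary}

\begin{proof}
(i) Let $H$ be the subspace and let $\mu$ be given by Theorem \ref{main}. If $A$ is universally measurable and disjoint from $H$, then $A+x$ is disjoint from $H+x$, whence $\mu(A+x)=0$ for all $x$.

(ii) The complement of a Haar null set is not Haar null. By (i), a dense subspace of at most countable codimension is therefore not Haar null. Conversely, a proper closed subspace is Haar null, as is seen by using the uniform measure on a segment $[0,x]$ with $x$ outside of it. Lastly, a hyperplane which is not dense is closed.

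(iii) Apply (i) to $\ker\varphi$ and to the translates of $A$.
\end{proof}

Complex hyperplanes have real codimension $2$ and so they are covered by (ii). Some restriction on the codimension is needed, since the finitely supported sequences form a dense Haar null subspace of $\ell^{2}$.

\section{Discontinuous functions with null level sets}\label{null}

In this section, $X$ is an infinite dimensional separable Banach space and (E) is not assumed. The two examples below agree, at each point, with some member of a very small family of continuous linear forms.

Fix linearly independent $x_{1}^{*},x_{2}^{*},\dots\in X^{*}$ that separate the points of $X$, and set $\Pi_{N}x:=(x_{1}^{*}(x),\dots,x_{N}^{*}(x))$. Each $\Pi_{N}$ is onto $\R^{N}$, and it is one-to-one on a given finite dimensional subspace if $N$ is large. For each $N$, enumerate $\mathbb{Q}^{N}\setminus\{0\}$ as $(q_{m})$ and consider the dense $G_{\delta}$ set
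\[
G_{N}:=\{a\in\R^{N}:|a-q_{m}|<2^{-m}|q_{m}|\text{ for infinitely many }m\}.
\]

\begin{lemma}\label{small}
For every $r\in\R$, the set $Z_{r}$ of those $x\in X$ such that $a\cdot\Pi_{N}x=r$ for some $N$ and some $a\in G_{N}$ is Gauss null.
\end{lemma}

\begin{proof}
If $a\in G_{N}$, $v\in\R^{N}$ and $a\cdot v=r$, then $|q_{m}\cdot v-r|\leq2^{-m}|q_{m}||v|$ for infinitely many $m$. Within a ball of radius $R$ about $0$, the $m$th inequality confines $v$ to a slab of width $2^{1-m}R$. By the Borel--Cantelli lemma, $v$ belongs to a fixed Borel set $A_{N}$ with $\lambda_{N}(A_{N})=0$. The image under $\Pi_{N}$ of a nondegenerate Gaussian measure is absolutely continuous, so that the Borel set $\bigcup_{N}\Pi_{N}^{-1}(A_{N})\supset Z_{r}$ is Gauss null.
\end{proof}

Call a linear form $\psi$ on a finite dimensional subspace $W\subset X$ \emph{generic} if, for every $N$ such that $\Pi_{N}$ is one-to-one on $W$, the set $G_{N}$ is residual in the nonempty affine space
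\[
A_{N}(\psi):=\{a\in\R^{N}:a\cdot\Pi_{N}x=\psi(x)\text{ for all }x\in W\}.
\]
The form on $W=\{0\}$ is generic. If $\psi$ is generic, then
\begin{equation}\label{inZ}
x\in Z_{\psi(x)}\qquad\text{for every }x\in W.
\end{equation}

\begin{lemma}\label{extend}
Let $\psi$ be generic on $W$ and let $b\in X\setminus W$. For a residual set of $r\in\R$, the extension of $\psi$ to $W+\R b$ with value $r$ at $b$ is generic.
\end{lemma}

\begin{proof}
If $\Pi_{N}$ is one-to-one on $W+\R b$, the affine function $a\mapsto a\cdot\Pi_{N}b$ is not constant on $A_{N}(\psi)$. By the Kuratowski--Ulam theorem, $G_{N}$ is residual in its fiber over $r$ for a residual set of $r$. Take the intersection of these sets over $N$.
\end{proof}

Below, $(b_{\iota})_{\iota<\mathfrak{c}}$ is a Hamel basis of $X$ such that $b_{n}\rightarrow0$ as $n\rightarrow\infty$, $n\in\N$. Like that of \cite{Ar80}, the first example is obtained by transfinite induction. Its hypothesis follows from CH or from Martin's axiom.

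\begin{theorem}\label{CH}
Suppose that $\R$ is not the union of fewer than $\mathfrak{c}$ sets of first category. Then, every infinite dimensional separable Banach space has a dense Gauss null hyperplane.
\end{theorem}

\begin{proof}
We define the values $\varphi(b_{\iota})>1$ of a linear form $\varphi$ by induction on $\iota$, in such a way that $\varphi$ is generic on the span of every finite set of basis vectors. By Lemma \ref{extend}, the choice of $\varphi(b_{\iota})$ is restricted by one residual set for each finite set of smaller indices. There are fewer than $\mathfrak{c}$ of them, so that they have a common point in $(1,\infty)$. Since $b_{n}\rightarrow0$, the form $\varphi$ is discontinuous and its kernel is dense. By (\ref{inZ}), $\ker\varphi\subset Z_{0}$ and Lemma \ref{small} applies.
\end{proof}

\begin{corollary}\label{independent}
If ZFC is consistent, it neither proves nor refutes that an infinite dimensional separable Banach space has a dense Haar null hyperplane. More precisely, it is consistent that all such spaces have one and it is consistent that none does. The same is true with ``Gauss null'' instead of ``Haar null''.
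\end{corollary}

\begin{proof}
Use Theorem \ref{CH}, Corollary \ref{haar} and the consistency of CH and of (E).
\end{proof}

If convexity replaces linearity, an induction on the size of the finite sets of indices can be substituted for the transfinite induction, and the extra hypothesis becomes unnecessary.

\begin{theorem}\label{norm}
(ZFC) On every infinite dimensional separable Banach space, there is a nowhere continuous norm $f$ such that $f^{-1}(r)$ is Gauss null for every $r\in\R$.
\end{theorem}

\begin{proof}
Let $\pi$ be a real-valued function on the finite subsets of $\mathfrak{c}$, with $\pi(\emptyset)=0$. The square root is strictly increasing and strictly concave. Hence, there are $\eta_{k}\in(0,1/2)$ such that, if
\begin{equation}\label{window}
\big|\pi(J)-\sqrt{|J|}\big|<\eta_{|J|}\qquad\text{for all }J\neq\emptyset,
\end{equation}
then $\pi$ is strictly increasing and
\[
\pi(J\cup\{\iota\})+\pi(J\cup\{\iota'\})\geq\pi(J\cup\{\iota,\iota'\})+\pi(J)
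\]
for distinct $\iota,\iota'\notin J$. The latter property means that $\pi$ is submodular. For $x=\sum x_{\iota}b_{\iota}$, set
\[
f(x):=\int_{0}^{\infty}\pi(\{\iota:|x_{\iota}|>s\})\,ds.
\]
This is the Lov\'asz extension of $\pi$, evaluated at $(|x_{\iota}|)$. The Lov\'asz extension of a submodular function is convex \cite{Lo83} and here it is also nondecreasing in each variable. Therefore, $f$ is a norm. Since $f(b_{n})>1/2$ and $b_{n}\rightarrow0$, it is discontinuous at $0$ and hence, being a norm, at every point.

Given an enumeration $\iota_{1},\dots,\iota_{k}$ of a finite set $J$, write $J_{j}:=\{\iota_{1},\dots,\iota_{j}\}$. For each choice of signs, consider the linear form on the span of $(b_{\iota})_{\iota\in J}$ defined by
\begin{equation}\label{pieces}
b_{\iota_{j}}\longmapsto\pm\big(\pi(J_{j})-\pi(J_{j-1})\big),\qquad1\leq j\leq k.
\end{equation}
At any point $x$ of this span, $f$ agrees with one of these forms: enumerate $J$ by decreasing $|x_{\iota}|$ and use the signs of the $x_{\iota}$.

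We now choose $\pi(J)$ by induction on $|J|$, so that all the forms (\ref{pieces}) are generic. There are finitely many of them for each $J$. Each one extends a form attached to $J_{k-1}$, and only its value at $b_{\iota_{k}}$ involves $\pi(J)$. By Lemma \ref{extend}, a residual set of values of $\pi(J)$ is suitable, and we take one that satisfies (\ref{window}). By (\ref{inZ}), $f^{-1}(r)\subset Z_{r}$ for every $r$ and the result follows from Lemma \ref{small}.
\end{proof}

\section{Level sets of quasiaffine functions}\label{quasiaffine}

Let $f:X\rightarrow\R$ be quasiaffine. A linear form $\psi$ on a subspace $W\subset X$ will be called \emph{adapted} (to $f$) if
\[
x,y\in W,\quad\psi(x)<\psi(y)\quad\Longrightarrow\quad f(x)\leq f(y).
\]
If $\psi\neq0$ is adapted, the convex hulls of the sets $f(\psi^{-1}(r))$, $r\in\R$, are intervals with disjoint interiors. All but countably many of them are points. Consequently,
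\begin{equation}\label{kernel}
\text{some translate of }\ker\psi\text{ is contained in a level set of }f.
\end{equation}

\begin{lemma}\label{adapted}
(ZFC) Let $X$ be a separable $F$-space. If all the level sets of the quasiaffine function $f:X\rightarrow\R$ are Haar null, there is a nonzero adapted linear form on $X$.
\end{lemma}

\begin{proof}
Let $W$ be a finite dimensional subspace on which $f$ is not constant. Each set $F_{\alpha}\cap W$ other than $\emptyset$ and $W$ is convex with convex complement. By separation, it lies between an open half-space $\{\psi<r\}$ of $W$ and its closure. Since these sets are nested, one nonzero form $\psi=\psi_{W}$ serves for all of them. It is adapted: if $f(x)>f(y)$, the choice $\alpha=f(x)$ gives $\psi_{W}(y)\leq\psi_{W}(x)$. If $\psi$ is any nonzero adapted form on $W$, every nonempty $F_{\alpha}\cap W$ contains a half-space $\{\psi<r\}$. Thus, every adapted form on $W$ is a nonnegative multiple of $\psi_{W}$.

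As $X$ is not Haar null, $f$ is not constant. Choose $(x_{n})\subset X$ with $f(x_{1})\neq f(0)$, such that every value of $f$ lies in some interval $[f(x_{j}),f(x_{k})]$. Let $W_{n}$ be the span of $x_{1},\dots,x_{n}$ and set
\[
X_{n}:=\{x\in X:\psi_{W_{n}+\R x}\text{ is not identically }0\text{ on }W_{n}\}\supset W_{n}.
\]
Let $W\supset W_{n}$ be finite dimensional. By restricting $\psi_{W}$ to the subspaces $W_{n}+\R x$ with $x\in W$, we obtain the following alternative:
\begin{itemize}
\item[(a)] If $\psi_{W}$ is not identically $0$ on $W_{n}$, then $W\subset X_{n}$.
\item[(b)] If $\psi_{W}=0$ on $W_{n}$, then $\psi_{W}=0$ on $W\cap X_{n}$.
\end{itemize}
Case (b) cannot occur when $W$ is spanned by points of $X_{n}$. Hence, $X_{n}$ is a subspace.

If $X_{n}=X$ for some $n$, we are always in case (a). The forms $\psi_{W}$, normalized so as to agree with $\psi_{W_{n}}$ on $W_{n}$, are then compatible and define the desired form on $X$.

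Suppose now that $X_{n}\neq X$ for all $n$. Given $n$, pick $x\notin X_{n}$. If $W$ is finite dimensional and $W_{n}+\R x\subset W\subset X_{n}+\R x$, we are in case (b). So, $\psi_{W}(x)\neq0$, and it has the sign of $\psi_{W_{n}+\R x}(x)$. It follows that there is an adapted form on $X_{n}+\R x$ with kernel $X_{n}$. By (\ref{kernel}), $X_{n}$ is Haar null.

Furthermore, if $x\notin X_{n}$, then $f(x)$ is an upper bound or a lower bound of $f$ on $W_{n}$, since $\psi_{W_{n}+\R x}$ vanishes on $W_{n}$ but not at $x$. If $x$ is in no $X_{n}$, the same option occurs for infinitely many $n$, so that $f(x)$ is the maximum or the minimum of $f$ on $X$. Thus, $X$ is covered by the sets $X_{n}$ and at most two level sets of $f$. All of them are Haar null, which is absurd.
\end{proof}

\begin{theorem}\label{affine}
Assume \emph{(E)}. Let $X$ be a separable $F$-space and let $f:X\rightarrow\R$ be quasiaffine. The following are equivalent:
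\newline (i) $f$ is continuous at the points of a residual subset of $X$.
\newline (ii) Each set in (\ref{levels}), other than $\emptyset$ and $X$, lies between $\{\psi<r\}$ and $\{\psi\leq r\}$ for some $r\in\R$ and some nonzero continuous linear form $\psi$.
\newline (iii) Each level set $f^{-1}(\alpha)$ is Haar null or has nonempty interior.
\end{theorem}

\begin{proof}
The sets in (\ref{levels}) and their complements are convex. By the separation theorem, which holds in every tvs when one of the two sets has an interior point, (ii) is true as soon as each set in (\ref{levels}) or its complement has nonempty interior.

(i) $\Rightarrow$ (ii). By (i), the sets in (\ref{levels}) have the Baire property. Hence, each of them or its complement is residual in a nonempty open set. A convex set which is residual in an open subset of a Baire tvs contains that subset \cite[Lemma 3.1]{Ra12}.

(ii) $\Rightarrow$ (i) and (iii). By (ii), each of $\partial F_{\alpha}$ and $\partial F_{\alpha}'$ is empty or a closed hyperplane. The points of discontinuity of $f$ lie in $\bigcup_{\alpha\in\mathbb{Q}}\partial F_{\alpha}$, which gives (i). If $f^{-1}(\alpha)=F_{\alpha}'\setminus F_{\alpha}$ has empty interior, it is contained in $\partial F_{\alpha}\cup\partial F_{\alpha}'$, which gives (iii).

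(iii) $\Rightarrow$ (ii). If some level set contains a nonempty open set, so does each set in (\ref{levels}) or its complement. Otherwise, all the level sets are Haar null and Lemma \ref{adapted} provides a nonzero adapted form $\varphi$ on $X$. Its kernel is Haar null by (\ref{kernel}), so that $\varphi$ is continuous by Corollary \ref{haar}. If $x$ belongs to a set in (\ref{levels}), this set contains the open half-space $\{\varphi<\varphi(x)\}$.
\end{proof}

Under CH, the linear form of Theorem \ref{CH} satisfies (iii) but not (i), so that the equivalence cannot be proved in ZFC. By Theorem \ref{norm}, it cannot be extended to quasiconvex functions in any model.

\section{Complements}\label{complements}

Differentiability theorems in Banach spaces ordinarily say nothing about the points of a given dense subspace, which may lie entirely in the exceptional set. Under (E), this does not happen if the codimension is countable.

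\begin{corollary}\label{diff}
Assume \emph{(E)}. Let $H$ be a dense subspace of at most countable codimension of a separable Banach space $X$.
\newline (i) Every Lipschitz map from $H$ to a Banach space with the Radon--Nikod\'ym property is G\^ateaux differentiable at the points of a dense subset of $H$.
\newline (ii) If $X$ is reflexive, every upper semicontinuous quasiconvex function $f:X\rightarrow\R$ is Hadamard differentiable at the points of a dense subset of $H$.
\end{corollary}

\begin{proof}
In (i), extend the map to $X$ by continuity. In both cases, differentiability holds outside of a Haar null set $N$; see \cite[Chapter 6]{BL00} for (i) and \cite[Theorem 5.5]{Ra13} for (ii). We may take $N$ universally measurable. If $O\subset X$ is open and nonempty, $O\setminus N$ is not Haar null and so it meets $H$ by Corollary \ref{haar}.
\end{proof}

Our last result shows that Talagrand's hyperplanes cannot be constructed in ZFC.

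\begin{corollary}\label{um}
Assume \emph{(E)}. In a separable $F$-space, every universally measurable subspace $H$ of at most countable codimension is closed.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} in $\overline{H}$. All the translates of $H$ in $\overline{H}$ have measure $1$, so that no two of them are disjoint.
\end{proof}

\begin{remark}
For a hyperplane $H=\ker\varphi$, Corollary \ref{um} has a much shorter proof. If $H$ is universally measurable, so is the graph of $\varphi$. For $x$ as in Lemma \ref{random}, the law of $(x,\varphi(x))$ is then carried by a $\sigma$-compact part of this graph. Since the law of $x$ is arbitrary, $\varphi$ is universally measurable and hence continuous. This argument is of no help for (\ref{question}), where only a superset of $H$ is measurable. Indeed, Theorem \ref{norm} shows that, even under (E), a convex function can have Haar null level sets without being continuous anywhere.
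\end{remark}

\end{document}
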